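# A sharp threshold for spectral clustering with arbitrary node covariates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Node covariates can reveal communities in a graph that is too sparse to be clustered alone. For sparse graphs, the exact gain has been established mainly for covariates drawn from an isotropic Gaussian mixture. We give a threshold that needs no model for the covariates. For a general stochastic blockmodel and any similarity kernel satisfying mild regularity conditions, a self-tuning spectral method recovers block information once an explicit ratio of spectral radii exceeds one. With two blocks, $N$ nodes and $R$ covariates, the covariates multiply the signal-to-noise ratio of the graph by $1+(N/R-1)b^2$, where $b$ is the adjusted coefficient of determination of the labels on the covariates. Lower bounds show that no method improves on our threshold for region labels, for locations along a Markov chain, or for the neural-prior blockmodel. The last case proves a prediction of Duranthon and Zdeborová.

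*Some key words*: Kernel alignment; Kesten–Stigum threshold; Network; Node attribute; Sample splitting; Stochastic blockmodel.

## 1. INTRODUCTION

Networks are seldom observed alone. A voxel in a brain graph has a location and an atlas label, and a member of a social network has a profile. When the graph is sparse, such covariates can decide whether its communities can be found at all.

Without covariates, the limit is known. Consider two equal blocks with labels $\sigma_i=\pm1$ and edge probabilities $d(1+\theta\sigma_i\sigma_j)/N$. The labels can be estimated better than by chance, which is called weak recovery, if and only if $\lambda^2=d\theta^2>1$. This Kesten–Stigum threshold was predicted by Decelle et al. (2011) and proved by Massoulié (2014) and Mossel et al. (2015, 2018). It is attained by the non-backtracking matrix (Bordenave et al., 2018; Stephan & Massoulié, 2022).

Binkiewicz et al. (2017) brought covariates into spectral clustering by adding a multiple of their Gram matrix to a graph Laplacian or its square. They proved consistency for strong signals, but their upper and lower bounds do not meet and their tuning rule has no guarantee. Their theory takes the covariates to be independent given the blocks, which does not describe the spatial locations and atlas labels in their application. Further guarantees are given by Yan & Sarkar (2021) and Hu & Wang (2024).

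Sharp thresholds came with a narrower model, in which the covariates form an isotropic two-component Gaussian mixture. Deshpande et al. (2018) found its threshold, Lu & Sen (2023) proved it at bounded degree, and Gong et al. (2026) extended it to several graphs with noisy labels. The last two papers count paths through the Gaussian covariate matrix, so their proofs depend on its distribution.

The work closest to ours lets the covariates generate the labels. Aubin et al. (2019) proposed multiplying a spiked Gaussian matrix by the prior covariance of the spike. They proved the resulting spectral transition when the spike is linear in Gaussian features, and noted that their analysis does not cover nonlinear links. For a sparse graph whose labels are the signs of such a linear function, Duranthon & Zdeborová (2023) derived a threshold and a spectral method by the non-rigorous cavity method.

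This work treats the covariates and the labels as fixed and arbitrary. The covariates enter through a symmetric matrix $C$ of similarities between nodes. In the two-block model, under regularity conditions, our method achieves weak recovery whenever

$$
\lambda^2\,\frac{(\sigma^\top C\sigma)^2}{N\|C\|_F^2}>1. \tag{1}
$$

The first factor is the contribution of the graph and the second is that of the covariates. The second equals $N$ times the squared kernel alignment of Cristianini et al. (2002). It is one for the identity kernel, and it can diverge, in which case the average degree may tend to zero. Theorem 1 covers any fixed number of blocks, assortative or not, and needs no knowledge of the block parameters. Sections 3.3 and 4 give the lower bounds. To our knowledge, no sharp constant was previously available for sparse graphs without a distributional assumption on the covariates.

The method splits the edges into batches and uses each batch once to improve the kernel. Sample splitting usually loses a constant factor in the threshold, but a quadratic update avoids the loss. The proof needs only moments up to order four, with no enumeration of long paths. For the identity kernel it gives a short proof that the Kesten–Stigum threshold is achievable.

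## 2. METHODOLOGY

### 2.1. Notation

Let $A$ be the adjacency matrix of an undirected graph on $N$ nodes, let $X\in\mathbb R^{N\times R}$ hold the covariates, and let $H=I-11^\top/N$. A *kernel* is a symmetric $N\times N$ matrix $C$ with $C1=0$ that is computed without looking at the edges. Any symmetric similarity matrix $\Gamma$, such as $XX^\top$, gives a kernel $H\Gamma H$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$ for the spectral norm, Frobenius norm and spectral radius, and $\circ$ for the entrywise product. For a matrix $M$ with rows $M_i$, define two further norms by

$$
|M|_e^4=\sum_{i,j}M_{ij}^4,\qquad |M|_r^4=\sum_i\|M_i\|^4 .
$$

Inequalities between matrices or vectors are entrywise, and $\lesssim$ hides an absolute constant.

### 2.2. Spectral clustering with an updated kernel

**Algorithm 1.** Given $A$, a kernel $C$ and a positive integer $J$, set $T=J^2$.

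*Step* 1. Independently give each edge a uniformly random direction and a uniformly random batch number in $\{1,\dots,T+1\}$. Let $D_t$ be the directed adjacency matrix of batch $t$, and let $A_t=D_t+D_t^\top$.

*Step* 2. For a tuning parameter $\alpha$, define

$$
G_0=\alpha C,\qquad G_t=G_{t-1}+G_{t-1}A_tG_{t-1}\quad(t=1,\dots,T). \tag{2}
$$

*Step* 3. Draw $\vartheta$ uniformly from $[1,2]$. Try $\alpha=1/J,-1/J,2/J,-2/J,\dots,J,-J$ in this order, and stop at the first value for which $\rho(G_TD_{T+1})\ge\vartheta$.

*Step* 4. Return an eigenvector $v$ of $G_TD_{T+1}$ whose eigenvalue has the largest modulus. If Step 3 does not stop, return $v=0$.

Update (2) changes the similarity of two nodes when an edge joins a node resembling the first to a node resembling the second. The random level $\vartheta$ only serves to rule out ties. The last batch is kept directed because asymmetry simplifies the behaviour of outlying eigenvalues (Chen et al., 2021; Bordenave et al., 2023).

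Forming $G_T$ takes $O(TN^3)$ operations. Alternatively, since $G_tx=G_{t-1}(x+A_tG_{t-1}x)$, a product with $G_T$ needs $2^T$ products with $C$ and fewer with the sparse matrices $A_t$. The integer $J$ need not grow with $N$.

### 2.3. Setting the tuning parameter

Let $\epsilon=1/(T+1)$ and define polynomials

$$
q_0(s)=s,\qquad q_t(s)=q_{t-1}(s)+\epsilon\,q_{t-1}(s)^2 .
$$

This is Euler's scheme for $q'=q^2$, whose solution explodes before time one exactly when it starts above one. The same equation governs the mean component size in a growing random graph; see Spencer & Wormald (2007).

Section 3 assigns to each kernel a signal level $\mu$ and a noise level $\nu$. For the appropriate sign of $\alpha$, update (2) turns these into $q_t(|\alpha|\mu)$ and $q_t(\alpha^2\nu)$. The signal therefore explodes, while the noise stays bounded, if

$$
1/\mu<|\alpha|<\nu^{-1/2}.
$$

This interval is nonempty exactly when $\mu^2>\nu$. Step 3 locates its lower end from the data, and the sign of $\alpha$ selects assortative or non-assortative structure.

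**Lemma 1.** (Scalar recursion)

(a) *The coefficients of $q_t(s)$ are nonnegative and at most those of the power series $s/(1-t\epsilon s)$. Hence those of $q_T(s)/s=\prod_{t<T}\{1+\epsilon q_t(s)\}$ are at most those of $1/(1-s)$.*

(b) *If $-2\le s\le1$, then $\epsilon|q_T(s)|\le1$.*

(c) *If $s>1$, then $q_T(s)\ge\exp\{T-(T+1)/s\}$.*

## 3. THEORY

### 3.1. Stochastic blockmodel with arbitrary covariates

**Definition 1.** (Blockmodel with arbitrary covariates) Fix $K\ge2$. Let $Z\in[0,1]^{N\times K}$ have rows that sum to one, and let $B\in[0,1]^{K\times K}$ be symmetric with largest entry $p>0$. Put $\mathcal A=ZBZ^\top$. Given $Z$ and $X$, the numbers of edges between pairs $i<j$ and of loops at nodes $i$ are independent Poisson variables with means $\mathcal A_{ij}$ and $\mathcal A_{ii}/2$.

Nothing is assumed about how $X$ and $Z$ arise. The definition includes mixed membership, and it includes degree correction if a block with no edges is added. Poisson edges (Karrer & Newman, 2011) make the batches independent. Remark 1 transfers the results to simple graphs.

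Let $\bar{\mathcal A}=H\mathcal AH$, and let the $k\le K-1$ columns of $U$ be an orthonormal basis of the column space of $HZ$.

**Definition 2.** (Weak recovery) For a possibly complex vector $v$ with $1^\top v=0$, let $\operatorname{cor}^2(v)=\|U^\top v\|^2/\|v\|^2$, with $\operatorname{cor}^2(0)=0$. An estimator achieves weak recovery if $\liminf_{N\to\infty}E\operatorname{cor}^2(v)>0$.

Thus $\operatorname{cor}^2(v)$ is the proportion of the variance of $v$ that the blocks explain. A kernel is summarized by

$$
\mu=\rho(C\bar{\mathcal A}),\qquad \Phi=Z^\top(C\circ C)ZB,\qquad \nu=\rho(\Phi),\qquad \Lambda=\frac{\mu^2}{\nu},\qquad \gamma=\frac{\mu^2}{\|C\bar{\mathcal A}\|^2}.
$$

We consider sequences of models and kernels satisfying the following conditions as $N\to\infty$.

(i) The eigenvalues of $C\bar{\mathcal A}$ are real, $\Phi$ converges, and $\mu$ and $\gamma$ have finite positive limits.

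(ii) We have $p\|C\|_F^2=O(1)$, $p|C|_e^4=O(1)$, $p\|C\|^2\to0$ and $p^{3/2}|C|_r^4\to0$.

From now on, $\mu,\Phi,\nu,\Lambda$ and $\gamma$ denote the limits. The eigenvalues in (i) are always real if $C$ is positive semidefinite or $K=2$. Condition (ii) does not involve the labels. It prevents the kernel from concentrating on a few entries, rows or directions, and it holds whenever $Np$ and $\|C\|$ are bounded. One statement below also uses

(iii) $p^{-1/2}|C\bar{\mathcal A}|_r^4=O(1)$.

We call a kernel *balanced* if $1^\top\Phi=\nu1^\top$.

The *symmetric two-block model* has $\mathcal A_{ij}=d(1+\theta\sigma_i\sigma_j)/N$, where $\sigma\in\{\pm1\}^N$ and $1^\top\sigma=o(N)$. The parameters $d$ and $\theta\in[-1,1]$ may depend on $N$, and $\lambda^2=d\theta^2$. The column sums of $\Phi$ are the limits of $dN^{-1}\sum_i(1\pm\theta\sigma_i)\|C_i\|^2$. The kernel is therefore balanced if $\sum_i\sigma_i\|C_i\|^2=o(\|C\|_F^2)$, and $\Lambda$ is then the limit of the left side of (1). Moreover, $\gamma=\lim\operatorname{cor}^2(C\sigma)$ is the accuracy of a kernel smoother that has been given all the true labels.

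### 3.2. The algorithm achieves weak recovery when $\Lambda>1$

The proof combines Lemma 1 with two further results. Lemma 2 follows the signal and the noise through the updates, and Lemma 3 controls the last batch. All proofs are in the Supplementary Material.

**Lemma 2.** (Evolution of the kernel) *Fix $T$ and $\alpha$. Assume* (i) *and* (ii)*, and suppose that $U^\top C\bar{\mathcal A}U$ converges to a matrix $S$. Let $Y_t=G_t\bar{\mathcal A}U$ and $F_t=Z^\top(G_t\circ G_t)Z$.*

(a) *We have $U^\top Y_T=q_T(\alpha S)+o_P(1)$, $\|Y_T\|_F=O_P(1)$ and $p\|G_T\|^2=o_P(1)$.*

(b) *We have $pF_T=\prod_{t<T}\{I+\epsilon q_t(\alpha^2\Phi)\}\,pF_0+o_P(1)$.*

(c) *Let $x$ be a real unit vector with $\alpha Sx=sx$ and $s>0$, and put*

$$
\kappa_N(x)=s^{-2}\,1^\top\prod_{t<T}\left[I+\frac{\epsilon q_t(\alpha^2\Phi)}{\{1+\epsilon q_t(s)\}^2}\right]Z^\top(Y_0x\circ Y_0x).
$$

*There are events $\mathcal E$ with probability tending to one such that*

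$$
E\{\|Y_Tx\|^2/q_T(s)^2;\mathcal E\}\le\kappa_N(x)+o(1).
$$

*Under* (iii)*, $\|Y_Tx\|^2/q_T(s)^2=\kappa_N(x)+o_P(1)$.*

The next lemma adapts the characteristic polynomial method of Bordenave et al. (2022). It holds for every $N$ and needs no regularity of $G$.

**Lemma 3.** (Resolvent bound) *Let $G$ be a fixed symmetric matrix, and let $\Xi$ have independent centred entries with variances at most $\varsigma$. Put $\Delta(z)=\det(I-zG\Xi)$ and $\mathcal R(z)=(I-zG\Xi)^{-1}$. If $\tau^2=\varsigma\|G\|_F^2\le1/4$, then for all fixed real matrices $L$ and $Y$ with $N$ rows,*

$$
E\sup_{|z|\le1}|\Delta(z)-1|^2\le4\tau^2,\qquad
E\sup_{|z|\le1}\|\Delta(z)L^\top\{\mathcal R(z)-I\}Y\|_F^2\le16\,\varsigma\|GL\|_F^2\|Y\|_F^2 .
$$

*Here $\Delta(z)\mathcal R(z)$ means the adjugate matrix.*

In Theorem 1 and Corollary 1, $o(1)$ and $o_P(1)$ refer to the limit $N\to\infty$ followed by $J\to\infty$.

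**Theorem 1.** (Recovery with an arbitrary kernel) *Assume* (i)*,* (ii) *and $\Lambda>1$. Let $\omega$ be the largest column sum of $(I-\Phi/\mu^2)^{-1}$, so that $1/\omega=1-1/\Lambda$ for a balanced kernel. Let $v$ be the output of Algorithm 1.*

(a) *For every $\eta>0$,*

$$
E\operatorname{cor}^2(v)\ge\frac{\gamma}{(K-1)\omega}-o(1),\qquad
\operatorname{pr}\{\operatorname{cor}^2(v)<\eta\}\le\frac{(K-1)\omega}{\gamma}\,\eta+o(1).
$$

*In particular, weak recovery holds for every sufficiently large fixed $J$.*

(b) *If in addition $K=2$, the kernel is balanced and* (iii) *holds, then*

$$
\operatorname{cor}^2(v)=\gamma\,(1-1/\Lambda)+o_P(1).
$$

In case (b), the method sees no labels and attains the fraction $1-1/\Lambda$ of the accuracy of the supervised smoother. For $C=H$ in the symmetric two-block model, this agrees with the overlap of non-backtracking eigenvectors found by Stephan & Massoulié (2022).

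**Remark 1.** (Simple graphs) Consider the simple graph with independent Bernoulli edges of means $\mathcal A_{ij}$. Its likelihood ratio with respect to Definition 1 has second moment

$$
\prod_{i<j}e^{\mathcal A_{ij}}(1-\mathcal A_{ij}+\mathcal A_{ij}^2)\prod_ie^{\mathcal A_{ii}/2}\le\exp(N^2p^2/2+Np/2).
$$

If $Np=O(1)$, an event of Poisson probability $\eta$ thus has Bernoulli probability $O(\eta^{1/2})$. Weak recovery transfers by the second bound in (a). So do part (b) and the impossibility of weak recovery in the results below.

**Remark 2.** (Choosing the kernel) Suppose that a fixed finite list of balanced kernels satisfies (i) and (ii) with a common $\nu$. In Step 3, try every kernel at each $\alpha$. Theorem 1(a) then holds with the largest $\Lambda$ in the list and the smallest $\gamma$ among the kernels attaining it; see the end of §S4. Including a multiple of $H$ in the list guarantees that uninformative covariates do not worsen the threshold.

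We now apply Theorem 1 to a fixed covariate matrix in the symmetric two-block model. Suppose that $HX$ has rank $R$, and let $P$ be the projection onto its column space. Put $\kappa=R/(N-1)$. The ordinary and adjusted coefficients of determination of the labels on the covariates are

$$
r=\|P\sigma\|^2/\|H\sigma\|^2,\qquad r_{\rm adj}=(r-\kappa)/(1-\kappa).
$$

**Corollary 1.** (Arbitrary covariate matrix) *Suppose that $R\to\infty$, $\limsup\kappa<1$ and $r_{\rm adj}\to b>0$. Suppose that the leverages satisfy $\max_iP_{ii}=O(\kappa)$ and $\sum_i\sigma_iP_{ii}=o(R)$. Let*

$$
\chi=1+(1/\kappa-1)b^2,\qquad C=(d\chi)^{-1/2}\{(1-b)H+bP/\kappa\}.
$$

*If $\lambda^2\chi\to\Lambda\in(1,\infty)$, then $E\operatorname{cor}^2(v)\ge b(1-1/\Lambda)-o(1)$.*

The projection $P$ is unchanged by invertible linear transformations of the covariates, so their scales and correlations play no role. By Remark 2, a finite grid can replace knowledge of $b$. If $|\sum_i\sigma_iP_{ii}|$ is instead of order $R$, the centred leverages achieve weak recovery by themselves.

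When $R=o(N)$, the condition becomes $Nd\,\theta^2b^2>R$. The number of edges required is then proportional to the number of covariates, however many nodes there are.

### 3.3. General lower bound

The lower bound is a second moment argument in the manner of Banks et al. (2016) and Perry et al. (2018), applied conditionally on the covariates.

**Theorem 2.** (Lower bound) *In the symmetric two-block model, let $(X,\sigma)$ have any joint distribution, and let $\sigma'$ be a conditionally independent copy of $\sigma$ given $X$. Suppose that, for a constant $c$ and some $\chi=o(N)$,*

$$
E\exp(s\,\sigma^\top\sigma')\le c\exp(s^2N\chi/2)\qquad(s\in\mathbb R). \tag{3}
$$

*If $\limsup\lambda^2\chi<1$, then every unit vector $v$ computed from $A$ and $X$ satisfies $E|v^\top\sigma|^2/N=O\{(\chi/N)^{1/2}\}$. Weak recovery is therefore impossible.*

**Remark 3.** (Bound comparison) Let $\Gamma=E(\sigma\sigma^\top\mid X)$. If $\sigma^\top C\sigma$ is replaced by its conditional mean, the second factor in (1) is maximized over symmetric matrices at $C=\Gamma$, where it equals $\|\Gamma\|_F^2/N$. Also $E\{(\sigma^\top\sigma')^2\mid X\}=\|\Gamma\|_F^2$. This explains why the two bounds meet in §4, where (3) holds with the variance as its constant.

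The constant in Corollary 1 is nearly optimal for each covariate matrix with asymptotically equal leverages.

**Corollary 2.** (Lower bound for a given covariate matrix) *Suppose that $R\to\infty$, $R=o(N)$ and $\max_i|P_{ii}/\kappa-1|\to0$. Fix $a>0$, let $\pi_a$ be the probability that a centred normal variable with variance $a$ lies in $[-1,1]$, and put $b=a\pi_a^2$. If*

$$
\limsup\lambda^2b^2N/R<\pi_a^4,
$$

*there is a distribution of labels under which $1^\top\sigma=o_P(N)$, $r_{\rm adj}\ge b-o_P(1)$, and weak recovery is impossible.*

Corollary 1 gives recovery when $\lambda^2b^2N/R$ has a limit above one. For $a\le0.1$ we have $\pi_a^4>0.99$, so the two bounds differ by less than one percent.

## 4. EXACT THRESHOLDS FOR THREE KINDS OF COVARIATES

Consider the symmetric two-block model with fixed $d>0$ and $\theta\ne0$. The first two models below idealize the covariates in the brain graph analysis of Binkiewicz et al. (2017).

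*Region membership.* The nodes are divided into observed regions of a fixed size $m$. The regions have independent hidden uniform signs. Each node independently takes the sign of its region with probability $(1+a)/2$, and the opposite sign otherwise. Put

$$
\chi=1+(m-1)a^4 .
$$

*Spatial location.* The nodes are the points of a growing cube in $\mathbb Z^n$. The labels are the restriction of any stationary ergodic field with values $\pm1$, mean zero and covariance function $c(h)$. Put

$$
\chi=\sum_{h\in\mathbb Z^n}c(h)^2\in[1,\infty].
$$

*Neural prior.* The entries of $X$ and of a hidden vector $w\in\mathbb R^R$ are independent standard normal variables, $\sigma=\operatorname{sign}(Xw)$, and $N/R\to\beta\in(0,\infty)$. Put

$$
\chi=1+4\beta/\pi^2 .
$$

**Theorem 3.** (Exact thresholds) *In each model, if $\lambda^2\chi>1$, then Algorithm 1 achieves weak recovery with a fixed $J$ and a kernel determined by the covariates and the model. If $\lambda^2\chi<1$, then no estimator achieves weak recovery in the region model, in the neural-prior model, or in the spatial model when $n=1$ and the labels form a Markov chain.*

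The third case proves the threshold in equation (29) of Duranthon & Zdeborová (2023) for Gaussian weights, at every fixed average degree. In the spatial model, if $c(h)$ is not square summable, then every $\lambda^2>0$ suffices.

## 5. DISCUSSION

The value of covariates for weak recovery can be measured without modelling them. In the two-block model they multiply the signal-to-noise ratio of the graph by a factor that depends only on how well the kernel aligns with the labels, and the tuning parameter needed to realize this gain can be found from the data.

The results have several limits. The lower bounds concern two blocks and the cases stated, and we do not claim that $\Lambda>1$ is necessary for every label distribution. With more than two blocks, the method recovers one informative direction. Its accuracy above the threshold need not be optimal, and simple graphs are covered only when the expected degrees are bounded. Finally, $J$ must be large near the threshold, and we have not studied the method numerically.

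## SUPPLEMENTARY MATERIAL

### S1. Proof of Lemma 1

Let $f_t(s)=s/(1-t\epsilon s)$. The coefficients of $f_t=f_{t-1}/(1-\epsilon f_{t-1})$ dominate those of $f_{t-1}+\epsilon f_{t-1}^2$. Part (a) follows by induction and $T\epsilon<1$.

For $0\le s\le1$, part (a) gives $0\le q_T(s)\le1/(1-T\epsilon)=1/\epsilon$. Since $\epsilon\le1/2$, the map $s\mapsto s+\epsilon s^2$ sends $[-2,0]$ into itself. This proves (b).

For $s>1$, the inequality $x/(1+x)\le\log(1+x)$ gives

$$
\frac1{q_t}=\frac1{q_{t-1}}-\epsilon+\epsilon\,\frac{\epsilon q_{t-1}}{1+\epsilon q_{t-1}}\le\frac1{q_{t-1}}-\epsilon+\epsilon\log\frac{q_t}{q_{t-1}} .
$$

Summing over $t$ yields $0<1/s-T\epsilon+\epsilon\log\{q_T(s)/s\}$, which proves (c). ∎

### S2. Proof of Lemma 2

By Poisson thinning, the entries of $D_1,\dots,D_{T+1}$ are independent Poisson variables with means $\epsilon\mathcal A_{ij}/2$. Write

$$
D_t=\epsilon\mathcal A/2+\Xi_t,\qquad A_t=\epsilon\mathcal A+W_t,\qquad W_t=\Xi_t+\Xi_t^\top .
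$$

The entries $\xi_{ij}$ of $\Xi_t$ are centred, with variances at most $p/2$ and fourth moments at most $2p$. We repeatedly use the fact that a nonnegative variable is $O_P(1)$, or $o_P(1)$, if its conditional expectation is.

#### S2.1. Moment bounds

Drop the index $t$, and let $M$ and $L$ be fixed matrices with $N$ rows. Then

$$
M^\top WL=\sum_{i,j}\xi_{ij}\Theta_{ij},\qquad \Theta_{ij}=M_iL_j^\top+M_jL_i^\top,
$$

where rows are written as column vectors. Hence

$$
E\|M^\top WL\|_F^2=\epsilon\sum_{i,j}\mathcal A_{ij}\|M_i\|^2\|L_j\|^2+\delta,\qquad|\delta|\le p\|MM^\top\|_F\|LL^\top\|_F, \tag{4}
$$

where $\delta=\epsilon\sum_{i,j}\mathcal A_{ij}(MM^\top)_{ij}(LL^\top)_{ij}$. We will also use the cruder bounds

$$
E\|M^\top WL\|_F^2\le2p\|M\|_F^2\|L\|_F^2,\qquad E\{\operatorname{tr}(WM)\}^2\le2p\|M\|_F^2, \tag{5}
$$

the second for square $M$.

Index ordered pairs by $e$ and $f$. The quadratic form $\|M^\top WL\|_F^2$ has variance

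$$
\sum_e\operatorname{var}(\xi_e^2)\|\Theta_e\|_F^4+2\sum_{e\ne f}E\xi_e^2\,E\xi_f^2\,\{\operatorname{tr}(\Theta_e^\top\Theta_f)\}^2 .
$$

Each trace is a sum of four products of an entry of $MM^\top$ and an entry of $LL^\top$. Each product uses the four indices of $e$ and $f$ once. Therefore

$$
\operatorname{var}\|M^\top WL\|_F^2\lesssim p|M|_r^4|L|_r^4+p^2\|MM^\top\|_F^2\|LL^\top\|_F^2 . \tag{6}
$$

By (5) and (6), $E\|M^\top WL\|_F^4\lesssim p^2\|M\|_F^4\|L\|_F^4+p|M|_r^4|L|_r^4$. Let $G$ be symmetric. Take $M$, and then also $L$, to be a column of $G$, and sum over columns. This gives

$$
E|GWL|_r^4\lesssim p^2|G|_r^4\|L\|_F^4+p|G|_e^4|L|_r^4,\qquad
E|GWG|_e^4\lesssim p^2|G|_r^8+p|G|_e^8 . \tag{7}
$$

Finally, let $Q=G^2$. The triangle inequality for the Schatten 4-norm gives $\operatorname{tr}(GWG)^4\le16\operatorname{tr}(Q\Xi Q\Xi^\top)^2$. Writing $e_l=(i_l,j_l)$, the last trace is

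$$
\sum_{e_1,\dots,e_4}\xi_{e_1}\xi_{e_2}\xi_{e_3}\xi_{e_4}\,Q_{i_4i_1}Q_{j_1j_2}Q_{i_2i_3}Q_{j_3j_4}.
$$

A term has nonzero mean only if the $e_l$ coincide in pairs. The two adjacent pairings each contribute at most $p^2(\operatorname{tr}Q)^2\operatorname{tr}Q^2$. The crossing pairing contributes at most $p^2(\operatorname{tr}Q^2)^2$, which is no larger. Terms with all four $e_l$ equal contribute at most $2p(\sum_iQ_{ii}^2)^2$. Thus

$$
E\operatorname{tr}(GWG)^4\lesssim p^2\|G\|_F^4\operatorname{tr}G^4+p|G|_r^8 . \tag{8}
$$

#### S2.2. The recursion without its mean

Define $\tilde G_0=G_0$ and $\tilde G_t=\tilde G_{t-1}+\tilde G_{t-1}W_t\tilde G_{t-1}$. We claim that for each $t\le T$,

$$
p\|\tilde G_t\|_F^2=O_P(1),\quad p|\tilde G_t|_e^4=O_P(1),\quad p^{3/2}|\tilde G_t|_r^4=o_P(1),\quad p^2\operatorname{tr}\tilde G_t^4=o_P(1). \tag{9}
$$

For $t=0$ this follows from (ii), since $\operatorname{tr}C^4\le\|C\|^2\|C\|_F^2$. Denote the four quantities at time $t-1$ by $f,g,h$ and $l$, and condition on the earlier batches. By (5), (7) and (8), the same four quantities for the increment $\tilde G_{t-1}W_t\tilde G_{t-1}$ have expectations at most constant multiples of

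$$
f^2,\qquad h^2+g^2,\qquad h(f^2+g),\qquad f^2l+h^2 .
$$

Each quantity is a power of a norm, so the triangle inequality proves (9). In particular, $p\|\tilde G_t\|^2=o_P(1)$.

Let $\Pi_a$ be the diagonal matrix holding column $a$ of $Z$, and let $\tilde F_t=Z^\top(\tilde G_t\circ\tilde G_t)Z$. With $G=\tilde G_{t-1}$,

$$
p(\tilde F_t)_{ab}=p(\tilde F_{t-1})_{ab}+2p\operatorname{tr}(W_tG\Pi_aG\Pi_bG)+p\|\Pi_a^{1/2}GW_tG\Pi_b^{1/2}\|_F^2 .
$$

By (5), the middle term has conditional second moment at most $8p^3\|G\|^4\|G\|_F^2=o_P(1)$.

For the last term, apply (4) and (6) with $M=G\Pi_a^{1/2}$ and $L=p^{1/2}G\Pi_b^{1/2}$, noting that $\|G\Pi_aG\|_F^2\le\operatorname{tr}G^4$. Its conditional mean is $\epsilon p(\tilde F_{t-1}B\tilde F_{t-1})_{ab}+O(l)$ and its conditional variance is $O(h^2+l^2)$. Hence

$$
p\tilde F_t=(I+\epsilon\tilde F_{t-1}B)\,p\tilde F_{t-1}+o_P(1).
$$

Since $B/p$ is bounded, induction gives

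$$
\tilde F_tB=q_t(\alpha^2\Phi)+o_P(1),\qquad p\tilde F_T=\prod_{t<T}\{I+\epsilon q_t(\alpha^2\Phi)\}\,pF_0+o_P(1). \tag{10}
$$

#### S2.3. Parts (a) and (b)

Every $G_t$ is symmetric with $G_t1=0$, so $G_t\mathcal AG_t=G_t\bar{\mathcal A}G_t=Y_tU^\top G_t$. Writing $G=G_{t-1}$ and $Y=Y_{t-1}$, we obtain

$$
G_t=G+\epsilon YU^\top G+GW_tG,\qquad Y_t=Y+\epsilon YU^\top Y+GW_tY . \tag{11}
$$

We show by induction that

$$
p\|G_t-\tilde G_t\|_F^2=o_P(1),\qquad\|Y_t\|_F=O_P(1),\qquad U^\top Y_t=q_t(\alpha S)+o_P(1). \tag{12}
$$

These hold at $t=0$, because (i) bounds $\|C\bar{\mathcal A}\|$. Suppose they hold at time $t-1$, and write $\tilde G=\tilde G_{t-1}$. By (9), $p\|G\|_F^2=O_P(1)$ and $p\|G\|^2=o_P(1)$. Consequently,

$$
p\|YU^\top G\|_F^2\le p\|G\|^2\|Y\|_F^2=o_P(1).
$$

Applying (5) to both terms of

$$
GW_tG-\tilde GW_t\tilde G=(G-\tilde G)W_tG+\tilde GW_t(G-\tilde G)
$$

now proves the first statement in (12). Also by (5), the conditional means of $\|GW_tY\|_F^2$ and $\|U^\top GW_tY\|_F^2$ are at most $2p\|G\|_F^2\|Y\|_F^2=O_P(1)$ and $2kp\|G\|^2\|Y\|_F^2=o_P(1)$. This proves the other two statements. Parts (a) and (b) follow from (9), (10) and (12).

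#### S2.4. Part (c)

Let $c_t=1+\epsilon q_t(s)$, and define

$$
y_0=Y_0x,\qquad y_{t+1}=c_ty_t+\tilde G_tW_{t+1}y_t,\qquad w_t=Z^\top(y_t\circ y_t).
$$

Then $1^\top w_t=\|y_t\|^2$. By (5), (11), (12) and induction, $\|Y_tx-y_t\|=o_P(1)$. Apply (4) with $M=\tilde G_t\Pi_a^{1/2}$ and $L=y_t$. This gives

$$
E(w_{t+1}\mid D_1,\dots,D_t)=(c_t^2I+\epsilon\tilde F_tB)w_t+\delta_t, \tag{13}
$$

where each entry of $\delta_t$ has modulus at most $p(\operatorname{tr}\tilde G_t^4)^{1/2}\,1^\top w_t$.

Let $\mathcal E_t$ be the event that, for all $j\le t$,

$$
\tilde F_jB\le q_j(\alpha^2\Phi)+\eta_N11^\top,\qquad p(\operatorname{tr}\tilde G_j^4)^{1/2}\le\eta_N .
$$

By (9) and (10), $\operatorname{pr}(\mathcal E_T)\to1$ if $\eta_N\to0$ slowly enough. The events decrease, and $\mathcal E_t$ depends only on the first $t$ batches. Thus (13) gives

$$
E(w_{t+1};\mathcal E_{t+1})\le\{c_t^2I+\epsilon q_t(\alpha^2\Phi)+2\eta_N11^\top\}\,E(w_t;\mathcal E_t).
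$$

Iterate this inequality and divide by $q_T(s)^2=s^2\prod_{t<T}c_t^2$. The first claim follows with $\mathcal E=\mathcal E_T\cap\{\|Y_Tx-y_T\|\le\eta_N\}$, again for $\eta_N\to0$ slowly enough.

Under (iii), the first bound in (7), together with (9), gives $p^{-1/2}|y_t|_r^4=O_P(1)$ by induction. By (5) for the term linear in $W_{t+1}$ and (6) for the quadratic term, each entry of $w_{t+1}$ has conditional variance at most a constant multiple of

$$
c_t^2\,p\|\tilde G_t\|^2\|y_t\|^4+p|\tilde G_t|_r^4|y_t|_r^4+p^2\operatorname{tr}(\tilde G_t^4)\|y_t\|^4=o_P(1).
$$

Hence $w_{t+1}=\{c_t^2I+\epsilon q_t(\alpha^2\Phi)\}w_t+o_P(1)$, which proves the second claim. ∎

### S3. Proof of Lemma 3

For any fixed square matrix $M$, the Cauchy–Binet formula gives

$$
\det(I-zM\Xi)=\sum_{n\ge0}(-z)^n\sum_{|\mathcal I|=|\mathcal J|=n}\det M_{\mathcal I\mathcal J}\,\det\Xi_{\mathcal J\mathcal I}. \tag{14}
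$$

Distinct square-free monomials in the entries of $\Xi$ are orthogonal. Distinct minors of $\Xi$ are therefore orthogonal, and a minor of order $n$ has second moment at most $n!\,\varsigma^n$.

The sum of the squared minors of order $n$ of $M$ is the $n$th elementary symmetric function of its squared singular values. It is at most $\|M\|_F^{2n}/n!$. The coefficient of $z^n$ in $\Delta(z)$ thus has second moment at most $\tau^{2n}$. Minkowski's inequality and $\sum_{n\ge1}\tau^n\le2\tau$ prove the first bound.

Let $l$ and $y$ be columns of $L$ and $Y$, and put $g=Gl$. The matrix determinant lemma and $\mathcal R(z)-I=zG\Xi\mathcal R(z)$ give

$$
\det\{I-z(G+syg^\top)\Xi\}=\Delta(z)-s\,\Delta(z)\,l^\top\{\mathcal R(z)-I\}y .
$$

Differentiate (14) in $s$ with $M=G+syg^\top$. The sum of the squared derivatives of the minors of order $n$ is unchanged if $M$ is multiplied on either side by an orthogonal matrix, because compounds of orthogonal matrices are orthogonal. To bound this sum we may therefore take $y$ and $g$ to be multiples of the first coordinate vector.

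The nonzero derivatives are then $\pm\|y\|\|g\|$ times distinct minors of order $n-1$ of the rotated $G$. Their squares sum to at most $\|y\|^2\|g\|^2\|G\|_F^{2n-2}/(n-1)!$. Summing over columns, the coefficient of $z^n$ in $\Delta(z)L^\top\{\mathcal R(z)-I\}Y$ has expected squared Frobenius norm at most

$$
n\,\tau^{2n-2}\,\varsigma\|GL\|_F^2\|Y\|_F^2 .
$$

Minkowski's inequality and $\sum_{n\ge1}n^{1/2}\tau^{n-1}\le4$ prove the second bound. ∎

### S4. Proof of Theorem 1

Fix a large $J$. It suffices to work along subsequences on which $k$ is constant and $U^\top C\bar{\mathcal A}U\to S$. The matrix $S$ has real eigenvalues and spectral radius $\mu$. In this proof, $o(1)$ and $o_P(1)$ refer to $N\to\infty$. The constants in $O(1/J)$ do not depend on the subsequence.

Let $\mathcal G$ be the set of grid values with $|\alpha|\le\alpha_J=1/\mu+2/J$. It has $O(J)$ elements. For large $J$ we have $\alpha_J\mu\le2$ and $\alpha_J^2\nu<1$. The largest column sum $\omega_J$ of $(I-\alpha_J^2\Phi)^{-1}$ tends to $\omega$ as $J\to\infty$. By Lemma 1(a),

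$$
\prod_{t<T}\{I+\epsilon q_t(\alpha^2\Phi)\}\le(I-\alpha_J^2\Phi)^{-1}\qquad(\alpha\in\mathcal G). \tag{15}
$$

#### S4.1. Noise in the last batch

Condition on the first $T$ batches, and apply Lemma 3 with $G=G_T$, $\Xi=\Xi_{T+1}$ and $\varsigma=\epsilon p/2$. By Lemma 2(b) and (15),

$$
p\|G_T\|_F^2=p\,1^\top F_T1\le\omega_J\alpha_J^2\,p\|C\|_F^2+o_P(1).
$$

Hence $\tau^2\le c/J^2$ with probability tending to one, where $c$ does not depend on $J$. By Markov's inequality and a union bound, outside an event of probability $O(1/J)+o(1)$ we have $|\Delta(z)|\ge1/2$ for all $|z|\le1$ and all $\alpha\in\mathcal G$. We work on this event from now on.

Lemma 2(a) and Lemma 3, with $L=U$ and then $L=I$, give

$$
\sup_{|z|\le1}\|U^\top\mathcal R(z)Y_T-q_T(\alpha S)\|=o_P(1),\qquad\sup_{|z|\le1}\|\mathcal R(z)Y_T\|=O_P(1). \tag{16}
$$

#### S4.2. The stopping value

The matrices $G_TD_{T+1}$ and $M=(\epsilon/2)Y_TU^\top+G_T\Xi_{T+1}$ map into the orthogonal complement of $1$ and agree on it. They therefore have the same nonzero eigenvalues and corresponding eigenvectors. As in Tao (2013),

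$$
\det(I-zM)=\Delta(z)\det\{I_k-(\epsilon z/2)U^\top\mathcal R(z)Y_T\}.
$$

By (16), the last factor converges uniformly on the closed unit disc, in probability, to $\det\{I_k-(\epsilon z/2)q_T(\alpha S)\}$. Put $\rho_\alpha=\epsilon\rho\{q_T(\alpha S)\}/2$. Hurwitz's theorem gives

$$
\max\{1,\rho(G_TD_{T+1})\}=\max(1,\rho_\alpha)+o_P(1).
$$

One of $\pm\mu$ is an eigenvalue of $S$. Hence, for some $\alpha\in\mathcal G$, the matrix $\alpha S$ has an eigenvalue of at least $1+\mu/J$. For this $\alpha$ and large $J$, Lemma 1(c) gives $\rho_\alpha\ge(\epsilon/2)e^{\mu J/3}>2$.

Condition on $\vartheta$, which almost surely exceeds one and differs from every $\rho_\alpha$. Apart from an event of probability $o(1)$, the algorithm stops at the first $\alpha\in\mathcal G$ with $\rho_\alpha>\vartheta$. Fix this nonrandom value of $\alpha$.

#### S4.3. The eigenvector

Let $s$ be the largest eigenvalue of $\alpha S$. By Lemma 1(b) and the monotonicity of $q_T$ on $(0,\infty)$, we have $s>1$ and $|q_T(s')|<q_T(s)$ for every other eigenvalue $s'$. Since also $q_T'(s)>0$, the polynomial $\{q_T(y)-q_T(s)\}/(y-s)$ has no zero on the spectrum of $\alpha S$. It follows that

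$$
\ker\{q_T(\alpha S)-q_T(s)I\}=\ker(\alpha S-sI).
$$

Let the columns of $V$ be a real orthonormal basis of this space, and put $\hat Y=Y_TV/q_T(s)$.

Let $1/z$ be the eigenvalue of the output $v$. By §S4.2, $2/(\epsilon z)=q_T(s)+o_P(1)$. The eigenvalue equation reads

$$
v=(\epsilon z/2)\,\mathcal R(z)Y_T\,U^\top v .
$$

Thus $U^\top v\ne0$, and we scale $v$ so that $\|U^\top v\|=1$. Then $\operatorname{cor}^2(v)=\|v\|^{-2}$.

Multiplying the equation by $U^\top$ and using (16) shows that $\{q_T(\alpha S)-q_T(s)I\}U^\top v=o_P(1)$. Hence $U^\top v=V\zeta+o_P(1)$ for a unit vector $\zeta$, and $v=\mathcal R(z)\hat Y\zeta+o_P(1)$.

Apply Lemma 3 with $L=I$ and $Y=\hat Y$. Outside a further event of probability $O(1/J)+o(1)$, we have $\sup_{|z|\le1}\|\mathcal R(z)\hat Y-\hat Y\|_F\le J^{-1/2}\|\hat Y\|_F$. Therefore

$$
\|v-\hat Y\zeta\|\le J^{-1/2}\|\hat Y\|_F+o_P(1). \tag{17}
$$

#### S4.4. Conclusion

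Each column $x$ of $V$ satisfies $\|Y_0x\|^2\le\alpha_J^2\mu^2/\gamma+o(1)$. By (15) and $s>1$, we have $\kappa_N(x)\le\omega_J\alpha_J^2\mu^2/\gamma+o(1)$. Lemma 2(c) and (17) then provide an event $\mathcal E$, of probability $1-O(1/J)-o(1)$, such that

$$
E\{1/\operatorname{cor}^2(v);\mathcal E\}\le(1+J^{-1/2})^2\,(K-1)\,\omega_J\alpha_J^2\mu^2/\gamma+o(1).
$$

The leading term tends to $(K-1)\omega/\gamma$ as $J\to\infty$. The Cauchy–Schwarz inequality gives

$$
\operatorname{pr}(\mathcal E)^2\le E\{\operatorname{cor}^2(v)\}\,E\{1/\operatorname{cor}^2(v);\mathcal E\},
$$

which proves the first bound in (a). Markov's inequality proves the second. Both bounds can be integrated over $\vartheta$ by Fatou's lemma.

In case (b), $k=1$ and $s=|\alpha|\mu$. By Lemma 2(c) and balance, $\|\hat Y\|^2$ converges in probability to

$$
\frac1\gamma\prod_{t<T}\left[1+\frac{\epsilon q_t(\alpha^2\nu)}{\{1+\epsilon q_t(s)\}^2}\right].
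$$

As $J\to\infty$, we have $s\to1$ and $\alpha^2\nu\to1/\Lambda$, uniformly in $\vartheta$. The product is at most $\omega_J$, which tends to $\Lambda/(\Lambda-1)$.

For a lower bound, fix $u<1$. Uniformly over $t\epsilon\le u$, Lemma 1(a) gives $\epsilon q_t(s)\to0$, and convergence of Euler's scheme gives $q_t(\alpha^2\nu)-1/(\Lambda-t\epsilon)\to0$. The logarithm of the product therefore has lower limit at least $\int_0^u(\Lambda-y)^{-1}\,dy$. Letting $u\uparrow1$ shows that the product tends to $\Lambda/(\Lambda-1)$. Together with (17), this proves (b). ∎

For Remark 2, define $\mathcal G$ using the largest $\mu$ in the list, and take the union bound in §S4.1 over the kernels as well. For large $J$, a kernel with a smaller signal level has $\rho(\alpha S)<1$ throughout $\mathcal G$, so it does not cause the algorithm to stop. The rest of the proof is unchanged.

For a balanced kernel, $\omega_J=1/(1-\alpha_J^2\nu)$. The bounds in (a) then depend only on $\mu$, $\nu$, an upper bound on $p\|C\|_F^2$ and a lower bound on $\gamma$. In the applications below we may therefore obtain convergence of $\Phi$ and $\gamma$ by passing to subsequences.

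### S5. Proof of Corollary 1

Let $u=H\sigma/\|H\sigma\|$, so that $\bar{\mathcal A}=\{1+o(1)\}d\theta\,uu^\top$. Put $\Gamma=(1-b)H+bP/\kappa$. On the orthogonal complement of $1$, its eigenvalues are $1-b+b/\kappa$ and $1-b$, with multiplicities $R$ and $N-1-R$. Hence

$$
\|\Gamma\|_F^2=(N-1)\chi,\qquad u^\top\Gamma u=1+(1/\kappa-1)\,b\,r_{\rm adj}=\{1+o(1)\}\chi .
$$

The squared row norms are

$$
\|\Gamma_i\|^2=(1-b)^2(1-1/N)+\{2b(1-b)/\kappa+b^2/\kappa^2\}P_{ii}.
$$

Since $b^2/\kappa\le\chi\le1/\kappa$, the assumptions on $1^\top\sigma$ and $\sum_i\sigma_iP_{ii}$ make the kernel balanced. We obtain $\nu=1$ and $\mu^2=\Lambda$.

The matrix $\Gamma$ is positive semidefinite, so $\|\Gamma u\|^2\le\|\Gamma\|\,u^\top\Gamma u$. Also $u^\top\Gamma u\ge\|\Gamma\|\,r$. Therefore $(u^\top\Gamma u)^2/\|\Gamma u\|^2\ge r\ge r_{\rm adj}$, and $\gamma\ge b$.

It remains to check (ii). We have $d/N\le p\le2d/N$, so $p\|C\|_F^2=O(1)$. For large $N$, $d\ge\lambda^2\ge1/\chi\ge\kappa$. Since $|P_{ij}|\le\max_lP_{ll}=O(\kappa)$, the entries of $C$ are bounded, and hence $p|C|_e^4=O(1)$. Finally, $\|C\|^2=O\{1/(\kappa d)\}$ and $\max_i\|C_i\|^2=O(1/d)$, which give

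$$
p\|C\|^2=O(1/R),\qquad p^{3/2}|C|_r^4=O\{(Nd)^{-1/2}\}=O(R^{-1/2}).
$$

Theorem 1(a) applies. ∎

### S6. Proof of Theorem 2

Let $E_0$ denote expectation when $A$ follows the model with $\theta=0$ and is independent of $X$. Let $\ell_\sigma(A)$ be the likelihood ratio of the model with labels $\sigma$ to this one.

For Poisson laws with means $m(1+a)$ and $m(1+a')$, the likelihood ratios with respect to the law with mean $m$ have inner product $e^{maa'}$. Multiplying over pairs and loops gives

$$
E_0(\ell_\sigma\ell_{\sigma'})=\exp\{\lambda^2(\sigma^\top\sigma')^2/(2N)\}.
$$

Put $\Omega=\sum_\sigma\operatorname{pr}(\sigma\mid X)\,\ell_\sigma(A)\,\sigma\sigma^\top$. For any unit vector $v$ computed from $A$, $X$ and independent randomness,

$$
E|v^\top\sigma|^2=E_0(v^*\Omega v)\le(E_0\|\Omega\|_F^2)^{1/2}
=\left[E\left\{(\sigma^\top\sigma')^2e^{\lambda^2(\sigma^\top\sigma')^2/(2N)}\right\}\right]^{1/2}.
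$$

By (3), the variable $y=\sigma^\top\sigma'/(N\chi)^{1/2}$ satisfies $\operatorname{pr}(|y|\ge t)\le2ce^{-t^2/2}$. Since $\limsup\lambda^2\chi<1$, the expectation $E(y^2e^{\lambda^2\chi y^2/2})$ is bounded. The right side of the display is therefore $O\{(N\chi)^{1/2}\}$. ∎

### S7. Proof of Corollary 2

Let $\zeta$ be a standard normal vector in $\mathbb R^N$, and put $g=(a/\kappa)^{1/2}P\zeta$. Then $\|g\|^2/N\to a$ in probability, and $\operatorname{var}(g_i)\to a$ uniformly in $i$. Let $\psi(t)=\max\{-1,\min(t,1)\}$. Given $g$, draw the labels independently with means $\psi(g_i)$.

Gaussian integration by parts gives $E\{g_i\psi(g_i)\}\to a\pi_a$ uniformly in $i$. The functions $t\psi(t)$ and $\psi(t)$ are 2-Lipschitz. By the Gaussian Poincaré inequality, $g^\top\psi(g)$ and $1^\top\psi(g)$ have variances at most $4aN/\kappa=o(N^2)$. Hence $g^\top\sigma/N\to a\pi_a$ and $1^\top\sigma/N\to0$ in probability. Since $g$ lies in the range of $P$,

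$$
r\ge\frac{(g^\top\sigma)^2}{N\|g\|^2}=a\pi_a^2+o_P(1).
$$

The same bound holds for $r_{\rm adj}$, because $\kappa\to0$.

Fix a small $\eta>0$, and condition the distribution on $\|g\|^2\le(1+\eta)aN$. This event has probability tending to one, so the preceding conclusions persist. For an independent copy $(g',\sigma')$, Hoeffding's lemma gives

$$
E(e^{s\sigma^\top\sigma'}\mid g,g')\le\exp\{s\,\psi(g)^\top\psi(g')+Ns^2/2\}.
$$

For fixed $g'$, the function $\zeta\mapsto\psi(g)^\top\psi(g')$ is odd. Its squared Lipschitz constant is at most $(a/\kappa)\|g'\|^2\le(1+\eta)a^2N/\kappa$. Removing the conditioning on $g$ costs a bounded factor, and Gaussian concentration then yields (3) with

$$
\chi=1+(1+\eta)a^2/\kappa=o(N).
$$

The hypothesis says that $\limsup\lambda^2a^2/\kappa<1$, which also forces $\lambda^2\to0$. Thus $\limsup\lambda^2\chi<1$ for small $\eta$, and Theorem 2 applies. ∎

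### S8. Proof of Theorem 3

#### S8.1. Recovery

Suppose that a symmetric matrix $\Gamma$ and a finite constant $\chi_0>0$ satisfy

$$
\|\Gamma\|=O(1),\qquad\sigma^\top\Gamma\sigma/N\to\chi_0,\qquad N^{-1}\sum_i\left|\|\Gamma_i\|^2-\chi_0\right|\to0, \tag{18}
$$

and put $C=H\Gamma H$. Then $\|C-\Gamma\|_F=O(1)$, and $\sigma^\top(C-\Gamma)\sigma=o(N)$ because $1^\top\sigma=o(N)$. So $C$ is balanced, with $\mu=d|\theta|\chi_0$, $\nu=d\chi_0$ and $\Lambda=\lambda^2\chi_0$. Condition (ii) holds, and $\gamma$ is bounded below, because $\|C\|$ is bounded. Theorem 1 gives weak recovery if $\lambda^2\chi_0>1$.

It is enough to verify (18) and $1^\top\sigma=o(N)$ in probability, with a nonrandom bound on $\|\Gamma\|$. One can then condition on $(X,\sigma)$ along almost surely convergent subsequences and use Fatou's lemma. In all three models $1^\top\sigma=o_P(N)$, by the law of large numbers or the ergodic theorem.

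In the region model, let $\Gamma_{ii}=1$, let $\Gamma_{ij}=a^2$ for distinct nodes in the same region, and let all other entries vanish. Every row has squared norm $\chi$, and $\|\Gamma\|\le m$. The law of large numbers over regions gives (18) with $\chi_0=\chi$.

In the spatial model, choose a finite $\ell$ such that $\chi_0=\sum_{\|h\|\le\ell}c(h)^2$ satisfies $\lambda^2\chi_0>1$. Let $\Gamma_{ij}=c(i-j)$ if $\|i-j\|\le\ell$, and zero otherwise. Then $\|\Gamma\|$ is bounded, and all but $o(N)$ rows have squared norm $\chi_0$. The ergodic theorem gives $\sigma^\top\Gamma\sigma/N\to\chi_0$.

In the neural-prior model, take the matrix used by Aubin et al. (2019),

$$
\Gamma=(1-2/\pi)I+(2/\pi)XX^\top/R .
$$

Its norm is below a fixed constant with probability tending to one. For each $i$, we have $\Gamma_{ii}^2\to1$ and $\sum_{j\ne i}\Gamma_{ij}^2\to4\beta/\pi^2$ in mean, and the rows are identically distributed.

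Rotate the covariates so that $w$ is a positive multiple of the first coordinate vector. Then $\|X^\top\sigma\|^2$ equals $(\sum_i|X_{i1}|)^2$ plus $N$ times a chi-squared variable on $R-1$ degrees of freedom. Hence $\|X^\top\sigma\|^2/(NR)\to2\beta/\pi+1$, and (18) holds with $\chi_0=1+4\beta/\pi^2$.

#### S8.2. Impossibility

We use the following inequality of Newman (1975). If $y$ is a nonnegative linear combination of the spins of a ferromagnetic Ising model with pair interactions and no external field, then $Ee^{sy}\le\exp\{s^2\operatorname{var}(y)/2\}$ for all real $s$.

In the region model, the products $\sigma_i\sigma_i'$ are the leaves of independent ferromagnetic Ising stars with edge correlation $a^2$. The case $a^2=1$ follows by continuity. Their sum has variance $N\chi$, so (3) holds.

For a Markov chain, $c(h)=a^{|h|}$ for some $a$, and $|a|<1$ because $\chi$ is finite. The products $\sigma_i\sigma_i'$ form a ferromagnetic Ising chain with correlation $a^2$. Their sum has variance at most $N\chi$, so (3) holds again.

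In the neural-prior model, $\sigma'=\operatorname{sign}(Xw')$ for an independent copy $w'$ of $w$. Let $\pi/2-\phi$ be the angle between $w$ and $w'$. Given $w$ and $w'$, the products $\sigma_i\sigma_i'$ are independent with mean $2\phi/\pi$. By Hoeffding's lemma,

$$
Ee^{s\sigma^\top\sigma'}\le e^{Ns^2/2}\,Ee^{2sN\phi/\pi}.
$$

The density of $\phi$ is proportional to $\cos^{R-2}\phi$ on $(-\pi/2,\pi/2)$. The negative of its logarithm has second derivative at least $R-2$. By the Brascamp–Lieb variance inequality, every exponential tilt of this density has variance at most $1/(R-2)$. Since $E\phi=0$, integrating twice gives $Ee^{t\phi}\le\exp[t^2/\{2(R-2)\}]$. Thus (3) holds with $\chi$ replaced by

$$
1+\frac{4N}{\pi^2(R-2)},
$$

which tends to $1+4\beta/\pi^2$. Theorem 2 completes the proof in all three cases. ∎
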